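# When can the curse of dimensionality on persistence diagrams be eliminated? A sharp threshold for delocalized signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiraoka, Imoto, Kanazawa and Liu showed that high-dimensional noise makes the persistence diagram of a point cloud inconsistent, and asked for a method that restores consistency. We determine when such a method exists in the following model. A sample of $n$ points from a compactly supported distribution of fixed dimension is placed in $\mathbb R^d$ in a delocalized orientation, for example a uniformly random one, and i.i.d. noise is added to every coordinate.

Let $\omega(t)$ be the largest squared Hellinger distance between the noise density and its translates by at most $t$. We assume that $\omega$ is comparable to a regularly varying function of positive index, and that the Fisher information is finite outside a bounded interval. Apart from small values of $n$ and of the latent dimension, the Rips and Čech diagrams can be estimated consistently if and only if $nd\,\omega(d^{-1/2})^2\to\infty$. Thus Gaussian noise requires $n/d\to\infty$, uniform noise requires only $n\to\infty$, and for arcsine noise a fixed $n$ suffices. The estimator does not need to know the noise density. In contrast, for fixed $n$, no method based on Euclidean distances or inner products is consistent under any centered noise density of finite variance.

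## 1 Introduction

### 1.1 Background

Let $P$ be a finite subset of a Euclidean space. At radius $t$, a subset of $P$ is a simplex of the Čech complex if the closed balls of radius $t$ around its points have a common point. It is a simplex of the Rips complex if these balls meet pairwise. We write $\mathrm D_N(P)$ for the persistence diagram of either filtration in reduced homology of degree $N$ over a fixed field. The bottleneck distance $d_B$ allows matching to the diagonal. All results below apply to both filtrations.

The stability theorem controls the change of $\mathrm D_N(P)$ by the distance that the points move. Noise of fixed variance in each of $d$ coordinates moves them by a distance of order $\sqrt d$. The theorem therefore says little about high-dimension low-sample-size (HDLSS) data.

### 1.2 Motivation

Hiraoka, Imoto, Kanazawa and Liu [10] proved that the observed diagram is indeed inconsistent when $n$ is fixed and $d\to\infty$. They called this the *curse of dimensionality on persistence diagrams*. For Gaussian noise, they showed that normalized principal component analysis (PCA) keeps the Rips error bounded, although its output is governed by the noise. They asked for a dimension reduction that eliminates the curse. They also left open its mitigation for other noise distributions, and the case of growing $n$.

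The noisy cloud approaches a regular simplex [9], and at leading order only the variance of the noise enters this picture. One might therefore expect the possibility of a cure to be insensitive to the shape of the noise density. We show that, depending on this shape, the required sample size ranges from a constant to more than $d$.

### 1.3 Related work

Damrich, Berens and Kobak [3] proposed spectral distances on nearest-neighbor graphs as a remedy, with experimental support. Sansford, Whiteley and Rubin-Delanchy [19] bounded the bottleneck error for signals whose size grows like $\sqrt d$. Rates for noiseless samples are due to Chazal, Glisse, Labruère and Michel [2]. For a bounded signal in Gaussian noise, the condition $n/d\to\infty$ is familiar from the consistency theory of PCA [12].

The closest methods come from spiked matrix models. Lesieur, Krzakala and Zdeborová [14] and Perry, Wein, Bandeira and Moitra [17] apply the score function of the noise to every entry before PCA. Montanari, Ruan and Yan [16] estimate that score from the data. In these results the noise has finite Fisher information, and the transform improves a constant in the threshold. At fixed $n$, the preprint [24] studies the information lost by distance-based methods when the coordinates of the signal have order $d^{-1/4}$. We allow infinite Fisher information, where the order of the threshold changes.

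For a single location parameter, the role of Hellinger distances and of singular densities is classical [4, 11]. So is the idea of smoothing a density before taking its score [20, 8]. We use these ideas together with the entrywise transform. Other borrowed arguments are credited where they appear.

### 1.4 Settings

All limits are taken as $d\to\infty$. The *essential dimension* $s$ is fixed and known. The sample size $n=n(d)$ either is a constant with $n\ge s+2$ or tends to infinity.

Let $z_1,\dots,z_n$ be independent samples from a compactly supported distribution $\mu$ on $\mathbb R^s$. Let $U\in\mathbb R^{d\times s}$ have orthonormal columns. The *original* and *observed* point clouds are
$$P=\{x_i\}_{i\in[n]},\quad x_i=\rho\,Uz_i,\qquad\qquad P'=\{y_i\}_{i\in[n]},\quad y_i=x_i+e_i .$$
The noise coordinates $e_{ji}$ are i.i.d. with a fixed density $f$, independently of the $z_i$. The scale $\rho=\rho(d)$ is known, and $\rho=1$ unless stated otherwise.

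We call the sequence of matrices $U$ *delocalized* if its rows $U_j$ satisfy
$$\sup_d\ \frac1d\sum_{j\in[d]}\big(\sqrt d\,\|U_j\|\big)^6<\infty. \tag{1}$$
A uniformly random $U$ obeys such a bound with probability tending to one, as is seen by orthonormalizing a Gaussian matrix. In [10] the signal occupies the first $s$ coordinates. Theorem 3.2 and Remark 3.5 cover that orientation.

The *Hellinger modulus* of the noise is
$$\omega(t)=\sup_{|x|\le t}\int\big(\sqrt{f(y-x)}-\sqrt{f(y)}\big)^2dy .$$

**Definition 1.1.** The density $f$ is *admissible of index* $\alpha\in(0,2]$ if the following hold.

1. As $t\to0$, $\omega(t)\asymp t^\alpha\ell(t)$ for a slowly varying function $\ell$.
2. Outside some bounded interval, $\sqrt f$ is locally absolutely continuous with square integrable derivative.

No moment of $f$ is required. Proposition 2.2 gives examples.

**Definition 1.2.** An estimator $\hat{\mathrm D}$, which is a possibly randomized function of $(y_1,\dots,y_n)$, is *bottleneck consistent* in degree $N$ if
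$$d_B(\hat{\mathrm D},\mathrm D_N(P))=o_{\mathbb P}(\rho)$$
for every compactly supported $\mu$ and every delocalized sequence $U$.

For negative results, $P$ must be able to carry homology. We call $N$ *nondegenerate* if $s\ge m$ and eventually $n\ge2m$, where $m=\max\{2,N+1\}$.

### 1.5 Our contributions

We begin with a limitation of methods that use the Euclidean geometry of $P'$.

**Main Result A** (Theorem 3.2, Corollary 3.3). *Let $n$ be fixed, let $\rho=1$, and let $f$ have mean zero and finite variance. For every orientation $U$, the law of the Gram matrix of $P'$ is within $O(d^{-1/2})$ in total variation of that of pure noise. No estimator depending only on this matrix is bottleneck consistent in a nondegenerate degree.*

This applies to PCA scores, normalized PCA scores, and all constructions on Euclidean nearest-neighbor graphs. The individual coordinates may carry more information, and our main theorem says exactly when they carry enough.

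**Main Result B** (Theorem 4.6). *In the setting of Section 1.4, let $\rho=1$ and let $f$ be admissible. In every nondegenerate degree, a bottleneck consistent estimator exists if and only if*
$$n\,d\;\omega(d^{-1/2})^2\longrightarrow\infty. \tag{2}$$
*A single estimator, depending only on $s$ and the sequence $n(d)$, is consistent in all degrees for every admissible $f$ satisfying (2).*

If $\omega(t)\asymp t^\alpha$, condition (2) reads $n/d^{\alpha-1}\to\infty$. For $\alpha<1$, the curse on delocalized signals can thus be eliminated with $n$ fixed. For $\alpha=1$, it suffices that $n\to\infty$, however slowly.

Uniform noise illustrates the mechanism. A shift of order $d^{-1/2}$ pushes a coordinate outside the support of the noise with probability of order $d^{-1/2}$, and this reveals the sign of the shift. Two sample points share a number of such coordinates of order one. Each pair therefore gives information about its inner product that does not fade as $d$ grows.

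The same proofs identify the smallest scale at which a cloud can be resolved.

**Main Result C** (Theorem 4.7). *In the setting of Section 1.4, let $f$ be known and admissible of index $\alpha<2$. Suppose that $n\le d$ and $\rho=o(\sqrt d)$. In every nondegenerate degree, a bottleneck consistent estimator exists if and only if $nd\,\omega(\rho/\sqrt d)^2\to\infty$.*

If $\omega(t)\asymp t^\alpha$, the critical scale is $(d^{\alpha-1}/n)^{1/(2\alpha)}$. It equals $n^{-1/2}$ for uniform noise, and it decreases with $d$ when $\alpha<1$.

### 1.6 Organization

Section 2 recalls stability and relates $\omega$ to the Fisher information of smoothed noise. Section 3 proves the negative results. Section 4 constructs the estimator and derives the thresholds. Section 5 summarizes the classification and lists open questions. Two estimates used in Section 4 are proved in Appendices A and B.

## 2 Preliminaries

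We write $a\lesssim b$ for $a\le Cb$. Constants may depend on $f$, $s$, $\mu$ and the bound in (1), and on $n$ when $n$ is fixed. The symbols $O_{\mathbb P}$ and $o_{\mathbb P}$ have their usual meaning, and $\mathrm{TV}$ denotes total variation distance.

### 2.1 Stability of persistence diagrams

Write $d_{\rm iso}(P,Q)$ for the infimum of the Hausdorff distances between isometric copies of $P$ and $Q$ in a common Euclidean space. Both filtrations of a Euclidean point cloud depend only on its isometry type. The stability theorem therefore takes the following form.

**Theorem 2.1** ([1]). *For finite point clouds $P,Q$ and every $N$, we have $d_B(\mathrm D_N(P),\mathrm D_N(Q))\le2\,d_{\rm iso}(P,Q)$.*

### 2.2 The Hellinger modulus and smoothed noise

For densities $p,q$, put $p_x=p(\cdot-x)$ and
$$H(p,q)=\|\sqrt p-\sqrt q\|_{L^2},\qquad \|\psi\|_p^2=\int\psi^2p,\qquad \chi_p(g)^2=\int g^2/p .$$
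Then $|\int\psi g|\le\|\psi\|_p\chi_p(g)$, and both $H(p,q)^2$ and $\chi_p(g)^2$ are jointly convex in their arguments. Factoring $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$ and using the triangle inequality gives
$$\begin{gathered}\int\frac{(p-q)^2}{p+q}\le2H(p,q)^2,\qquad \|\psi\|_q\le\|\psi\|_p+\|\psi\|_\infty H(p,q),\\ \Big|\int\psi\,(q-p)\Big|\le H(p,q)\big(\|\psi\|_p+\|\psi\|_q\big).\end{gathered} \tag{3}$$
The function $\sqrt\omega$ is nondecreasing and subadditive, so
$$\omega(Lt)\le\lceil L\rceil^2\omega(t). \tag{4}$$
Hence $\omega(t)\gtrsim t^2$ for small $t$, and $\omega(t)/t^2$ either stays bounded or tends to infinity as $t\to0$. If $f$ is admissible, there is a constant $C$ such that, for each fixed $L>0$ and all sufficiently small $t$,
$$C^{-1}L^\alpha\le\omega(Lt)/\omega(t)\le CL^\alpha. \tag{5}$$

**Proposition 2.2.** *If $f$ has finite Fisher information, then $\omega(t)\asymp t^2$. Suppose instead that the Fisher information is finite outside every neighborhood of a finite nonempty set. Near each point $y_0$ of this set, let $f$ vanish on one side and equal $|y-y_0|^{a-1}$ times a smooth positive function on the other, where $a>0$ may depend on $y_0$. For the smallest such $a$,*
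$$\omega(t)\asymp\begin{cases}t^a,&a<2,\\ t^2\log(1/t),&a=2,\\ t^2,&a>2.\end{cases}$$

*Proof.* A region of finite Fisher information contributes $O(t^2)$. A neighborhood of $y_0$ contributes $O(t^a+t^2\int_t^1y^{a-3}dy)$. These give the upper bounds.

For $a<2$, a translation by $t$ moves mass of order $t^a$ to a set where $f$ vanishes. For $a=2$, the derivative of $\sqrt f$ has constant sign and order $|y-y_0|^{-1/2}$ near $y_0$, which gives the logarithm. In the other cases use $\omega(t)\gtrsim t^2$. ∎

Let $\kappa(u)=e^u/(1+e^u)^2$ be the logistic density, and put $\kappa_b(u)=\kappa(u/b)/b$. We have $|\kappa'|\le\kappa$ and $|\kappa^{(k)}|\lesssim\kappa$ for $k\le4$. For $b>0$ set
$$p=f*\kappa_b,\qquad \partial=-b\,\frac{d}{dy}.$$
Then $|\partial^kp|\lesssim p$ and $p_x\le e^{|x|/b}p$. The $k$-th derivative of $\lambda\mapsto p_{\lambda b}$ is $\partial^kp_{\lambda b}$.

**Lemma 2.3.** *Let $f$ be admissible of index $\alpha$. The following hold for small $b$.*

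1. *For $1\le k\le4$, $\chi_p(\partial^kp)^2\lesssim\omega(b)$. In particular, $H(p,p_x)^2\lesssim(x/b)^2\omega(b)$ for all $x$.*
2. *There is a constant $R$ such that $\int_{|y|>R}(\partial^kp)^2/p\lesssim b^2$ for $1\le k\le4$.*
3. *We have $\chi_p(\partial p)^2\gtrsim\omega(b)$.*
4. *If $\alpha<2$, then $\chi_p(a_1\partial p+a_2\partial^2p)^2\gtrsim(a_1^2+a_2^2)\,\omega(b)$ for all real $a_1,a_2$.*

*Proof.* Let $\xi,\xi'$ be independent with density $\kappa$. The function $g_k=(-1)^k\kappa^{(k)}/\kappa$ is bounded and $\mathbb Eg_k(\xi)=0$. Therefore
$$\partial^kp(y)=\mathbb E\big[(f(y-b\xi)-f(y-b\xi'))\,g_k(\xi)\big].$$
By the Cauchy–Schwarz inequality,
$$\frac{(\partial^kp(y))^2}{p(y)}\lesssim\mathbb E\big(\sqrt{f(y-b\xi)}-\sqrt{f(y-b\xi')}\big)^2 .$$
Integration and (4) prove the first claim of part 1. The second follows from $H(p,p_x)\le|x|\,\chi_p(\partial p)/(2b)$.

For part 2, integrate only over $|y|>R$, with $R$ large. If $|b\xi|,|b\xi'|\le1$, the integral on the right is $O(b^2(\xi-\xi')^2)$ by Definition 1.1. The complementary event has probability $O(e^{-1/b})$.

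Convexity and (4) give $H(f,p)^2\lesssim\omega(b)$. Hence
$$\sqrt{\omega(Lb)}\le C\sqrt{\omega(b)}+\tfrac L2\chi_p(\partial p).$$
Taking a large fixed $L$ in (5) proves part 3.

For part 4, put $u=\sqrt p$. For every real $\lambda$,
$$(\partial^2p+\lambda\partial p)/u=2\partial^2u+2(\partial u)^2/u+2\lambda\partial u .$$
Integration by parts gives
$$\int\partial u\,\partial^2u=0,\qquad \int\frac{(\partial u)^2\,\partial^2u}{u}=\frac13\int\frac{(\partial u)^4}{u^2}\ge0.$$
Pairing with $\partial^2u$ thus yields $\chi_p(\partial^2p+\lambda\partial p)\ge2\|\partial^2u\|_{L^2}$. By Taylor's formula, part 3 and (5),
$$\tfrac{L^2}2\|\partial^2u\|_{L^2}\ge L\|\partial u\|_{L^2}-\sqrt{\omega(Lb)}\ge(cL-CL^{\alpha/2})\sqrt{\omega(b)} .$$
A large fixed $L$ shows that $\chi_p(a_1\partial p+a_2\partial^2p)\gtrsim|a_2|\sqrt{\omega(b)}$. By parts 1 and 3, the same norm is at least $(c|a_1|-C|a_2|)\sqrt{\omega(b)}$. The two bounds together prove part 4. ∎

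## 3 Obstructions to eliminating the curse of dimensionality

Both negative results use the same two distributions. Let $N$ be nondegenerate, let $\iota_1,\dots,\iota_s$ be the standard basis of $\mathbb R^s$, and fix $\varepsilon>0$. Let $\mu_0$ be uniform on $\{\pm\varepsilon\iota_1\}$, and let $\mu_1$ be uniform on $\{\pm\varepsilon\iota_1,\dots,\pm\varepsilon\iota_m\}$.

**Lemma 3.1.** *For each $d$, draw $U$ independently of the sample from a finite set of matrices obeying a common bound (1). Let $\rho$ be arbitrary. If $\hat{\mathrm D}$ is bottleneck consistent in degree $N$, then the total variation distance between its laws under $\mu_0$ and $\mu_1$ has lower limit at least $\pi_m=(2m)!/(2m)^{2m}$.*

*Proof.* Consistency holds uniformly over these matrices, since we may choose the worst one for each $d$. Under $\mu_1$, with probability at least $\pi_m$, the cloud $P$ is the full vertex set $Q$ of a cross-polytope of radius $\varepsilon\rho$.

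For radii in $[\varepsilon\rho\sqrt{1-1/m},\,\varepsilon\rho)$, both complexes of $Q$ equal the boundary of the cross-polytope, an $(m-1)$-sphere. So if $N\ge1$, then $\mathrm D_N(Q)$ has a point of persistence of order $\varepsilon\rho$, whereas $\mathrm D_N(P)$ is empty under $\mu_0$. If $N=0$, then $\mathrm D_0(Q)$ contains three copies of $(0,\varepsilon\rho/\sqrt2)$, whereas $\mathrm D_0(P)$ has at most one point under $\mu_0$.

For a small constant $c$, the event $d_B(\hat{\mathrm D},\mathrm D_N(Q))\le c\varepsilon\rho$ therefore has probability $o(1)$ under $\mu_0$ and at least $\pi_m-o(1)$ under $\mu_1$. ∎

### 3.1 Methods based on the Gram matrix

**Theorem 3.2.** *Let $n$ be fixed, and let $f$ have mean zero and finite variance. Uniformly over deterministic $x_1,\dots,x_n\in\mathbb R^d$ with norms bounded by a fixed constant,*
$$\mathrm{TV}\Big((\langle y_i,y_k\rangle)_{i,k},\ (\langle e_i,e_k\rangle)_{i,k}\Big)=O(d^{-1/2}).$$

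*Proof.* Write $y^j=x^j+e^j\in\mathbb R^n$ for the vector of $j$-th coordinates. For $B\subseteq[d]$ put $\Gamma_B=\sum_{j\in B}y^j(y^j)^T$. We claim that, if $|B|\ge d/3$, then every symmetric matrix $\Delta$ satisfies
$$\mathrm{TV}(\Gamma_B+\Delta,\Gamma_B)\lesssim(1+\|\Delta\|)/\sqrt d. \tag{6}$$

Divide $B$ into blocks of $n$ indices and a remainder. Without signal, the sum over one block has a density on the symmetric matrices, because $Y\mapsto YY^T$ is a submersion at every invertible $Y$. Translation is continuous in $L^1$. Hence there is $\delta_0>0$ such that the sum $A$ over any block with signal of norm at most $\delta_0$ satisfies
$$\mathrm{TV}(A+\Delta,A)\le1/2\qquad\text{whenever }\|\Delta\|\le\delta_0 .$$
All but $O(1)$ blocks have this property.

We now use Mineka's coupling [15]. Let $\|\Delta\|\le\delta_0$. The minimum of the laws of $A$ and $A-\Delta$ has mass at least $1/2$. The law of $A$ dominates both this measure and its translate by $\Delta$. So, with probability at least $1/2$, we can realize $A$ as $A'+\epsilon\Delta$, where $\epsilon\in\{0,1\}$ is a fair coin independent of $A'$.

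The number of blocks using a coin is of order $d$, except with exponentially small probability. A fair binomial variable with $k$ trials is within $O(k^{-1/2})$ in total variation of its translate by one. This proves (6) for $\|\Delta\|\le\delta_0$. For general $\Delta$, use $\lceil\|\Delta\|/\delta_0\rceil$ equal steps.

Finally, split $[d]$ into halves $B$ and $B'$. Removing the signal from $B'$ changes the Gram matrix by
$$\Delta=\sum_{j\in B'}\big(x^j(e^j)^T+e^j(x^j)^T+x^j(x^j)^T\big).$$
Here $\mathbb E\|\Delta\|\lesssim1$. Conditioning on the noise in $B'$ and applying (6) shows that the removal costs $O(d^{-1/2})$ in total variation. Then remove the signal from $B$ in the same way. ∎

**Corollary 3.3.** *Let $\rho=1$, and let $f$ have mean zero and finite variance. For fixed $n$, no estimator depending only on the Gram matrix of $P'$ is bottleneck consistent in a nondegenerate degree. The same holds when $n\to\infty$ sufficiently slowly.*

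*Proof.* Combine Theorem 3.2 with Lemma 3.1. The second assertion follows by a diagonal argument. ∎

### 3.2 Arbitrary methods

The next proof uses the second moment method for spiked models, as in [17]. The reference law is a mixture of two translates of the noise. This keeps the likelihood ratios bounded even when the translates have different supports.

**Theorem 3.4.** *Let $f$ be admissible and let $h=\rho/\sqrt d\to0$. If $nd\,\omega(h)^2$ does not tend to infinity, then no estimator is bottleneck consistent in a nondegenerate degree, even if it uses $f$.*

*Proof.* Pass to a subsequence on which $nd\,\omega(h)^2$ is bounded. Let $d'$ be the largest multiple of $2^s$ not exceeding $d$. Let $A\in\{\pm1\}^{d'\times s}$ list every sign vector equally often as a row. With independent fair signs $r_j$, set $U_j=r_jA_j/\sqrt{d'}$ for $j\le d'$, and set the other rows to zero. These matrices have orthonormal columns and obey a common bound (1).

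Under either $\mu_0$ or $\mu_1$ we can write $z_i=\varepsilon\sigma_i\iota_{k_i}$, with fair signs $\sigma_i$ independent of the $k_i$. For $j\le d'$ we then have
$$x_{ji}=a\,\zeta_{ji},\qquad a=\varepsilon\rho/\sqrt{d'},\qquad \zeta_{ji}=r_j\sigma_iA_{jk_i}.$$
The remaining rows are pure noise and may be ignored.

Put $q=(f_a+f_{-a})/2$ and write $f_{\pm a}=(1\pm g)q$. Then $\int gq=0$, and (3) gives $\gamma:=\int g^2q\le\omega(2a)$. Let $\mathbb Q$ be the law with i.i.d. entries of density $q$. Let $\mathcal L$ be the likelihood ratio of the data with respect to $\mathbb Q$. Denoting an independent copy of the latent variables by primes, we obtain
$$\mathbb E_{\mathbb Q}\mathcal L^2=\mathbb E\prod_{j,i}(1+\gamma\zeta_{ji}\zeta'_{ji})\le\mathbb E\exp\Big(\gamma\sum_jr_jr'_jV_j\Big)\le\mathbb E\exp\Big(\frac{\gamma^2}2\sum_jV_j^2\Big),$$
where $V_j=\sum_i\sigma_i\sigma_i'A_{jk_i}A_{jk'_i}$.

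Each $V_j$ is a sum of $n$ independent fair signs. Apply Jensen's inequality over $j$. Then use $e^{u^2/2}=\mathbb Ee^{uZ}$ for a standard Gaussian variable $Z$, together with $\cosh u\le e^{u^2/2}$. This gives
$$\mathbb E_{\mathbb Q}\mathcal L^2\le\mathbb E\exp(d\gamma^2V_1^2/2)\le(1-nd\gamma^2)^{-1/2}$$
whenever $nd\gamma^2<1$.

By (5), $\limsup nd\gamma^2\le C\varepsilon^{2\alpha}$ with $C$ independent of $\varepsilon$. For small $\varepsilon$, both laws of the data are therefore eventually within $\pi_m/4$ of $\mathbb Q$. This contradicts Lemma 3.1. ∎

**Remark 3.5.** Some restriction on the orientation is necessary when $n$ is fixed. Suppose that $\rho=1$ and the signal occupies the first $s$ coordinates. The other coordinates are then independent of $P$. For small $\varepsilon$, continuity of translation shows that any two configurations drawn from $\mu_1$ give laws within total variation $1/2$, for every $d$. In this orientation no method is consistent in a nondegenerate degree, whatever the density $f$.

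## 4 Eliminating the curse of dimensionality

Put $h=\rho/\sqrt d$ and $\Lambda=1+\sqrt{d/n}$. In Sections 4.1–4.3, $\rho$ may vary, $U$ is delocalized, and $f$ is admissible. We assume there that
$$h\to0,\qquad \lim_{t\to0}\frac{\omega(t)}{t^2}=\infty,\qquad \frac{d\,\omega(h)}{\Lambda}\to\infty,\qquad\text{and }\alpha<2\text{ if }n\text{ is fixed}. \tag{7}$$
Set $r=2$ if $n$ is fixed and $r=1$ otherwise. Whenever a step below is undefined or produces no points, the procedure returns a single point.

### 4.1 The score transform

Split the coordinates into halves $B$ and $B'$. We learn a transform from the entries in $B'$ and apply it to those in $B$. We then exchange the two roles.

For each power of two $K$ with $1\le K\le h^{-1/2}$, put $b=Kh$ and $W=[-K,K]$, and define
$$\hat p=\frac1{n|B'|}\sum_{j\in B',\,i\in[n]}\kappa_b(\cdot-y_{ji}),\qquad \psi_k=\mathbf 1_W\frac{\partial^k\hat p}{\hat p},\qquad \hat J_{kl}=\int\psi_k\,\partial^l\hat p\quad(k,l\in[r]).$$
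Select the largest $K$ such that
$$\hat J_{11}\ge K^3\Lambda/d. \tag{8}$$
For this $K$, let
$$\theta_k=\sum_{l\in[r]}(\hat J^{-1})_{kl}\Big(\psi_l-\int\psi_l\,\hat p\Big).$$
By construction, $\int\theta_k\,\partial^l\hat p=\delta_{kl}$ for $0\le l\le r$. With independent logistic variables $\xi_{ji}$, define for $j\in B$
$$T_{ji}=\frac K{\sqrt d}\,\theta_1(y_{ji}+b\xi_{ji}),\qquad S_{ji}=\frac{2K^2}d\,\theta_2(y_{ji}+b\xi_{ji}),$$
where $S_{ji}$ is used only if $r=2$.

The added noise is about $K$ times as large as a typical coordinate of the signal. A larger $K$ makes the mean of $T_{ji}$ more nearly linear in the signal, but erases more information. Rule (8) balances these effects.

For the analysis we condition on $z_1,\dots,z_n$. All bounds are uniform over their values in the support of $\mu$. Let $\bar x$ be the mean of the $x_{ji}$ over $j\in B'$ and $i\in[n]$. By (1), $|\bar x|\lesssim h$. Put $\tilde x_{ji}=x_{ji}-\bar x$, and from now on let $p=f_{\bar x}*\kappa_b$. Lemma 2.3 still applies, and $y_{ji}+b\xi_{ji}$ has density $p_{\tilde x_{ji}}$ for $j\in B$. With $u_j=C(1+\sqrt d\|U_j\|)\ge1$, we have
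$$|\tilde x_{ji}|\le hu_j,\qquad \frac1d\sum_ju_j^6\lesssim1. \tag{9}$$

The following theorem is proved in Appendix A.

**Theorem 4.1** (Accuracy of the learned transform). *Assume (7) and $ndh^2\ge1$. There is a deterministic sequence $K_*\to\infty$ such that, with probability tending to one, $K\asymp K_*$ and*
$$\omega(b)\gtrsim\frac{K^3\Lambda}d,\qquad \|\theta_k\|_\infty+\|\theta_k\|_p^2\lesssim\frac1{\omega(b)},\qquad \Big|\int\theta_k\,\partial^lp-\delta_{kl}\Big|\le K^{-5/4} \tag{10}$$
*for $1\le k\le r$ and $0\le l\le r$. If $f$ is known, (10) holds without the assumption $ndh^2\ge1$ on taking $K=K_*$, $\bar x=0$ and $\hat p=p$.*

In the next lemma, expectations are conditional also on the entries in $B'$.

**Lemma 4.2.** *Suppose that (10) holds, and put $\tau^2=1/(K\Lambda)$. For $j\in B$, the following hold.*

1. *We have $|\mathbb ET_{ji}-\tilde x_{ji}/\rho|\lesssim K^{-1/4}u_j^2/\sqrt d$.*
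2. *We can write $T_{ji}-\mathbb ET_{ji}=w^0_{ji}+w^1_{ji}$, where both terms are centered functions of $y_{ji}+b\xi_{ji}$ and*
$$\operatorname{Var}w^0_{ji}\lesssim\tau^2,\qquad \operatorname{Var}w^1_{ji}\lesssim\tau^2u_j^2,\qquad \mathbb E|w^1_{ji}|\lesssim u_j^2/\sqrt d .$$
3. *If $r=2$, there is a number $c_B$, independent of $i$ and $j$, such that*
$$|\mathbb ES_{ji}-c_B-\tilde x_{ji}^2/\rho^2|\lesssim K^{-1/4}u_j^3/d,\qquad \operatorname{Var}S_{ji}\lesssim K^2\tau^2u_j^2/d .$$

*Proof.* Write $x=\tilde x_{ji}$, $\lambda=x/b$ and $\omega=\omega(b)$. Then $|\lambda|\le u_j/K$ and $K^2/(d\omega)\lesssim\tau^2$. We have
$$\int\theta_k\,p_x=\sum_{l=0}^k\frac{\lambda^l}{l!}\int\theta_k\,\partial^lp+O(|\lambda|^{k+1}). \tag{11}$$
For $|\lambda|\le1$ this is Taylor's formula, because for $|x'|\le b$ Lemma 2.3 gives
$$\Big|\int\theta_k\,\partial^{k+1}p_{x'}\Big|\lesssim\|\theta_k\|_{p_{x'}}\sqrt\omega\lesssim1.$$
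For $|\lambda|>1$, formula (3) and Lemma 2.3 give $|\int\theta_k(p_x-p)|\lesssim\lambda^2$, and (11) follows again. Since $K\lambda/\sqrt d=x/\rho$, formulas (10) and (11) prove both statements about means, with $c_B=(2K^2/d)\int\theta_2p$.

By (3), $\|\theta_k\|_{p_x}^2\lesssim(1+\lambda^2)/\omega$. This bounds the variance of $S_{ji}$.

For part 2, let $A=\{p_x>4p\}$. On $A$ we have $\sqrt{p_x}-\sqrt p\ge\sqrt{p_x}/2$, so
$$\int_Ap_x\le4H(p,p_x)^2\lesssim\lambda^2\omega.$$
Split $T_{ji}$ according to whether its argument lies outside or inside $A$, and center the two parts. The first has variance $O(K^2\|\theta_1\|_p^2/d)$. Before centering, the second is $O(K/(\omega\sqrt d))$ and is nonzero with probability $O(\lambda^2\omega)$. The three bounds follow. ∎

### 4.2 Perturbation of the Gram matrix

Let $T_i\in\mathbb R^d$ be the transformed $i$-th point, using both halves. Let $v\in\mathbb R^d$ have as its $j$-th coordinate the number $\bar x$ associated with the transform of that coordinate. Define
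$$\Gamma_{ik}=\langle T_i,T_k\rangle\quad(i\ne k),\qquad G_{ik}=\rho^{-2}\langle x_i-v,x_k-v\rangle .$$
The matrix $G$ is the Gram matrix of a translate of $P/\rho$. It has bounded entries and rank at most $s+1$.

The transformed noise may be sparse, with rare large entries. We therefore measure errors in the seminorm
$$\|A\|_\square=\max_{\sigma,\sigma'\in\{\pm1\}^n}\sum_{i\ne k}\sigma_i\sigma'_kA_{ik},$$
which can be controlled with second moments alone.

**Proposition 4.3.** *In either case of Theorem 4.1,*
$$\|\Gamma-G\|_\square=O_{\mathbb P}(n^2K_*^{-1/4}).$$
*If $n$ is fixed, there is also a random number $c$, the same for all $i$, such that $\sum_jS_{ji}=G_{ii}+c+o_{\mathbb P}(1)$.*

*Proof.* By the triangle inequality it suffices to treat the coordinates in $B$. Condition on the entries in $B'$, assume (10), and write $T_i=\bar T_i+w_i$ with $\bar T_i=\mathbb ET_i$. Lemma 4.2 and (9) give
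$$\big|\langle\bar T_i,\bar T_k\rangle-\rho^{-2}\langle\tilde x_i,\tilde x_k\rangle\big|\lesssim K^{-1/4},\qquad \mathbb E\langle w_i,\bar T_k\rangle^2\lesssim\sum_j\tau^2u_j^2\,\frac{u_j^4}d\lesssim\tau^2 .$$
The remaining term is
$$\langle w_i,w_k\rangle=\langle w_i^0,w_k^0\rangle+\langle w_i,w_k^1\rangle+\langle w_i^1,w_k^0\rangle .$$
We apply Lemma B.1 to each of these three matrices, transposing the last. For the first, both variance bounds are $C\tau^2$. For the other two, we take $v_j=v_j'=C\tau^2u_j^2$ and $l_j=Cu_j^2/\sqrt d$. By (9), $\sum_jv_jl_j^2\lesssim\tau^2$ and $\sum_jv_j^2\lesssim\tau^4d$.

The expected contribution of $B$ to $\|\Gamma-G\|_\square$ is therefore at most a constant times
$$n^2\big(K^{-1/4}+\tau+\tau^2\sqrt{d/n}\big)\lesssim n^2K^{-1/4}.$$

For fixed $n$, the sum $\sum_{j\in B}S_{ji}$ has bias $O(K^{-1/4})$ apart from the common term $|B|c_B$. Its variance is $O(K/\Lambda)$. Here $\Lambda\asymp\sqrt d$, and (10) with $\omega\le2$ gives $K\lesssim d^{1/6}$. So the variance tends to zero. ∎

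### 4.3 Results of the score-transformed PCA

We now construct a positive semidefinite matrix $M$. Write $\hat z_1,\dots,\hat z_n$ for the columns of $M^{1/2}$. Up to an isometry, these are the principal component scores of $M$.

*Fixed $n$.* Set $\Gamma_{ii}=\sum_jS_{ji}$ and $M=\Gamma-\lambda_{\min}(\Gamma)I$. This subtraction is in the spirit of the noise reduction of Yata and Aoshima [23]. Return $\hat P=\{\rho\hat z_i\}_{i\in[n]}$.

*Growing $n$.* Set $\Gamma_{ii}=0$. With $K$ taken from either half, put $\delta=K^{-1/4}+1/n$ and $\eta=1/\log(1/\delta)$.

1. Let $\hat M$ be the Frobenius projection of $\Gamma$ onto the positive semidefinite matrices with diagonal entries at most $\delta^{-1/2}$.
2. Let $M$ be the truncation of $\hat M$ to its $s+1$ largest eigenvalues.
3. Keep $\hat z_i$ if at least $n\delta^{1/8}$ indices $k$ satisfy $\|\hat z_k-\hat z_i\|\le3\eta$. Return the kept points, multiplied by $\rho$, as $\hat P$.

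**Theorem 4.4.** *Let $f$ be admissible, let $U$ be delocalized, and assume (7). If $ndh^2\ge1$, or if the version with known $f$ is used, then $d_{\rm iso}(\hat P,P)=o_{\mathbb P}(\rho)$.*

*Proof.* The columns $\tilde z_i$ of $G^{1/2}$ form an isometric copy of $P/\rho$. The Powers–Størmer inequality [18] states that
$$\sum_i\|\hat z_i-\tilde z_i\|^2=\|M^{1/2}-G^{1/2}\|_F^2\le\|M-G\|_*, \tag{12}$$
where $\|\cdot\|_*$ is the trace norm.

Let $n$ be fixed. Proposition 4.3 gives $\Gamma=G+cI+o_{\mathbb P}(1)$. Since $G$ has rank at most $s+1<n$, its smallest eigenvalue is zero. Thus $M=G+o_{\mathbb P}(1)$, and (12) proves the claim.

Let $n\to\infty$. We use Grothendieck's inequality as Guédon and Vershynin [7] did for sparse networks. For a positive semidefinite matrix $X$, it gives
$$|\langle A,X\rangle|\le2\max_iX_{ii}\cdot\max_{\sigma,\sigma'\in\{\pm1\}^n}\sigma^TA\sigma'.$$
With probability tending to one, $G$ lies in the convex set onto which $\Gamma$ is projected. The diagonal of $\Gamma-G$ contributes $O(n)$ to the last maximum. Hence
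$$\|\hat M-G\|_F^2\le\langle\Gamma-G,\hat M-G\rangle=O_{\mathbb P}(n^2\delta^{1/2}).$$
Since $M$ is a best approximation of $\hat M$ of rank at most $s+1$, we have $\|M-G\|_F\le2\|\hat M-G\|_F$. The rank of $M-G$ is at most $2s+2$. So the right side of (12) is $O_{\mathbb P}(n\delta^{1/4})$.

Call $i$ *good* if $\|\hat z_i-\tilde z_i\|\le\eta$. With probability tending to one, fewer than $n\delta^{1/8}$ indices are not good. Every kept point is then within $3\eta$ of a good point, and thus within $4\eta$ of some $\tilde z_k$.

Conversely, fix $\varepsilon>0$. By compactness and the law of large numbers, there is $c_\varepsilon>0$ such that, with probability tending to one, every ball of radius $\varepsilon$ centered in $\operatorname{supp}\mu$ contains at least $c_\varepsilon n$ sample points. Such a ball is covered by $O(\eta^{-s})$ sets of diameter $\eta$. Since $\delta^{1/8}=o(\eta^s)$, one of these sets contains at least $2n\delta^{1/8}$ sample points. More than $n\delta^{1/8}$ of them are good, and all of those are kept. Thus every $\tilde z_i$ is within $\varepsilon+\eta$ of a kept point. ∎

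### 4.4 Samples much larger than the dimension

Condition (7) excludes noise of finite Fisher information. For such noise, (2) means $n/d\to\infty$. In that regime we estimate the support of $\mu$ by thresholding a deconvolution estimator, following Genovese, Perone-Pacifico, Verdinelli and Wasserman [6]. A product over the independent coordinates lets us deconvolve without knowing $f$.

**Theorem 4.5.** *Let $\rho=1$ and $n/d\to\infty$. There is an estimator $\hat P$, not depending on $f$, such that $d_{\rm iso}(\hat P,P)=o_{\mathbb P}(1)$ for every density $f$, every compactly supported $\mu$ and every delocalized sequence $U$.*

*Proof.* Put $\epsilon=\sqrt{d/n}+d^{-1/3}$ and $t_{ji}=\tanh y_{ji}$. From the first half of the sample, compute:

- the mean vector $\bar t$;
- the matrix $V\in\mathbb R^{d\times s}$ of the $s$ leading eigenvectors of the sample covariance of the $t_i$;
- the average $\hat\beta$ of the numbers $\tanh'(y_{ji})$.

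Let $\beta=\mathbb E\tanh'(e_{11})>0$, and let $\bar z$ and $\Sigma$ be the mean and covariance of $\mu$. By (1), $\max_j|x_{ji}|\lesssim d^{-1/3}$ and $\sum_jx_{ji}^4\lesssim1/d$. Taylor expansion gives
$$\mathbb E[t_i\mid z_i]-\mathbb Et_i=\beta U(z_i-\bar z)+O(\epsilon),$$
$$\operatorname{Cov}t_i=\beta^2U\Sigma U^T+\operatorname{Var}(\tanh e_{11})\,I+O(\epsilon),$$
in Euclidean and operator norm respectively. Also, $\hat\beta-\beta$ and $\|\bar t-\mathbb Et_i\|$ are $O_{\mathbb P}(\epsilon)$.

Hoeffding's lemma, applied conditionally on $z_i$, shows that $t_i-\mathbb Et_i$ is sub-Gaussian with a bounded constant. Its sample covariance therefore has error $O_{\mathbb P}(\sqrt{d/n})$ in operator norm [22, Remark 5.40]. Weyl's inequality now gives
$$\|(I-VV^T)U\Sigma^{1/2}\|^2=O_{\mathbb P}(\epsilon).$$
The set $\operatorname{supp}\mu-\bar z$ is a bounded subset of the range of $\Sigma$. So its image under $V^TU$ is within $o_{\mathbb P}(1)$ of $\operatorname{supp}\mu$ in $d_{\rm iso}$, and hence within $o_{\mathbb P}(1)$ of $P$. It remains to estimate this image, which is the support of $\tilde z=V^TU(z-\bar z)$ for $z\sim\mu$.

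For $\xi\in\mathbb R^s$, let $\hat\varphi(\xi)$ be the average, over the second half of the sample, of
$$\prod_{j\in[d]}\Big(1+\sqrt{-1}\,(V\xi)_j\,\frac{t_{ji}-\bar t_j}{\hat\beta}\Big).$$
Condition on the first half, on an event where the errors above are at most $C\epsilon$. The vector $(\mathbb E[t_i\mid z_i]-\bar t)/\hat\beta$ equals $U(z_i-\bar z)+O(\epsilon)$, and each of its coordinates is $O(\epsilon)$.

Put $L=(\log(1/\epsilon))^{1/3}$ and let $\|\xi\|\le L$. Given $z_i$, the factors of the product are independent. Its conditional mean is therefore $\exp(\sqrt{-1}\langle\xi,\tilde z_i\rangle)+O(L^2\epsilon)$. Its modulus is at most $e^{CL^2}$. If $\varphi$ is the characteristic function of $\tilde z$, it follows that
$$\mathbb E|\hat\varphi(\xi)-\varphi(\xi)|\lesssim L^2\epsilon+e^{CL^2}/\sqrt n\lesssim\sqrt\epsilon .$$

Fix a nonnegative Schwartz function $k(x)=\int_{\|\xi\|\le1}\hat k(\xi)e^{-\sqrt{-1}\langle\xi,x\rangle}d\xi$ with $k(0)>0$. Define
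$$\hat g(x)=\operatorname{Re}\int\hat k(\xi)\,e^{-\sqrt{-1}L\langle\xi,x\rangle}\hat\varphi(L\xi)\,d\xi,\qquad \hat P=\{x\in L^{-2}\mathbb Z^s:\hat g(x)\ge L^{-s-1}\}.$$
Uniformly in $x$, the function $\hat g(x)$ is within $O_{\mathbb P}(\sqrt\epsilon)=o_{\mathbb P}(L^{-s-1})$ of $g(x)=\mathbb Ek(L(x-\tilde z))$.

Fix $\varepsilon>0$. At distance at least $\varepsilon$ from the support of $\tilde z$, we have $g=O(L^{-s-2})$. On the other hand, a ball of radius $\varepsilon$ centered in that support has mass at least $c_\varepsilon$. For a small constant $c$, it therefore contains a set of diameter $c/L$ and mass at least of order $L^{-s}$. At a lattice point nearest to this set, $g\gtrsim L^{-s}$. Hence the Hausdorff distance between $\hat P$ and the support of $\tilde z$ tends to zero in probability. ∎

### 4.5 The threshold

**Theorem 4.6.** *In the setting of Section 1.4, let $\rho=1$. There is an estimator $\hat P$, depending only on $s$ and the sequence $n(d)$, such that $\mathrm D_N(\hat P)$ is bottleneck consistent for every $N$ and every admissible $f$ satisfying (2). If $f$ is admissible and (2) fails, no estimator is bottleneck consistent in a nondegenerate degree.*

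*Proof.* The negative statement is Theorem 3.4. If $n/d\to\infty$, use Theorems 4.5 and 2.1.

Otherwise use the estimator of Section 4.3. We check (7) for $h=d^{-1/2}$. Along a subsequence on which $n/d$ is bounded, (2) forces $\omega(h)/h^2\to\infty$. By (4), it follows that $\omega(t)/t^2\to\infty$. Thus both $d\,\omega(h)$ and $\sqrt{nd}\,\omega(h)$ tend to infinity, which gives $d\,\omega(h)/\Lambda\to\infty$. If $n$ is fixed, (2) says that $\omega(h)/h\to\infty$, so $\alpha\le1$. Finally, $ndh^2=n\ge1$. Theorems 4.4 and 2.1 apply. ∎

**Theorem 4.7.** *In the setting of Section 1.4, let $f$ be known and admissible of index $\alpha<2$. Suppose that $n\le d$ and $\rho=o(\sqrt d)$. In a nondegenerate degree, a bottleneck consistent estimator exists if and only if $nd\,\omega(\rho/\sqrt d)^2\to\infty$. If $\rho\ge n^{-1/2}$, the estimator need not use $f$.*

*Proof.* Necessity is Theorem 3.4. Since $\alpha<2$, we have $\omega(t)/t^2\to\infty$. Since $n\le d$, we have $d\,\omega(h)/\Lambda\asymp\sqrt{nd}\,\omega(h)$. So the stated condition implies (7), and Theorems 4.4 and 2.1 apply. The last assertion follows from $ndh^2=n\rho^2$. ∎

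## 5 Discussion

For delocalized signals of fixed size and admissible noise, the Hellinger modulus at scale $d^{-1/2}$ decides whether the curse can be eliminated. Table 1 combines Theorem 4.6 with Proposition 2.2.

**Table 1.** Necessary and sufficient conditions for bottleneck consistency in the setting of Section 1.4, with $\rho=1$ and a nondegenerate degree.

| Noise distribution | Order of $\omega(t)$ | Condition |
|---|---|---|
| Gaussian, Laplace, Student, Cauchy | $t^2$ | $n/d\to\infty$ |
| Triangular (symmetric) | $t^2\log(1/t)$ | $n(\log d)^2/d\to\infty$ |
| Gamma of shape $a\in(1,2)$ | $t^a$ | $n/d^{a-1}\to\infty$ |
| Uniform, exponential | $t$ | $n\to\infty$ |
| Gamma of shape $a<1$; arcsine ($a=1/2$) | $t^a$ | always satisfied, including fixed $n$ |

Several questions remain open.

1. The gain over the Gaussian threshold uses exactly additive noise whose density is the same in all coordinates. It comes from structure at scale $d^{-1/2}$, and an additional Gaussian error of fixed variance removes it. The signal-dependent count noise of sequencing data is outside our model.
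2. We do not determine the threshold for orientations between the delocalized ones and the coordinate embedding.
3. Our results are thresholds for consistency. The optimal rate of the bottleneck error above the threshold is not determined here.
4. Corollary 3.3 covers fixed or slowly growing $n$. For uniform noise, it would be interesting to know whether methods based on the Gram matrix fail throughout the range $n=o(d)$.

## Appendix A: Accuracy of the learned transform

We prove Theorem 4.1. Put $t(K)=K^3\Lambda/d$. For a fixed candidate $K$, write $\omega=\omega(b)$, and let $\operatorname{avg}$ denote the average over the training values $x=\tilde x_{ji}$, $j\in B'$. Then
$$\operatorname{avg}x=0,\qquad \operatorname{avg}|x/b|^k\lesssim K^{-k}\quad(1\le k\le6). \tag{13}$$
Define
$$q=\mathbb E\hat p=\operatorname{avg}p_x,\qquad \chi(g)^2=\int_Wg^2/q,\qquad Z=\max_{0\le k\le2}\chi(\partial^k\hat p-\partial^kq).$$

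### A.1 Bounds at every scale

Since $(\partial^k\kappa_b)^2\lesssim\kappa_b/b$, the variance of $\partial^k\hat p(y)$ is $O(q(y)/(ndb))$. Using $ndh^2\ge1$, we obtain
$$\mathbb EZ^2\lesssim\frac K{ndb}=\frac1{ndh}\le\frac1{\sqrt{nd}}\le\frac{t(K)}{K^3}. \tag{14}$$
Convexity and Lemma 2.3 give $\chi(\partial^kq)\lesssim\sqrt\omega$ for $k=1,2$. The functions $\psi_k$ are bounded by an absolute constant, and on $W$ they satisfy $\psi_kq=\partial^k\hat p+\psi_k(q-\hat p)$. Consequently,
$$\|\psi_k\|_q\lesssim\sqrt\omega+Z,\qquad \hat J_{kk}\le\|\psi_k\|_q\,\chi(\partial^k\hat p)\lesssim\omega+Z^2. \tag{15}$$

### A.2 Accuracy at an informative scale

Let $K\to\infty$ be a deterministic sequence of candidates with $\omega\gtrsim t(K)$. Note that $b\le\sqrt h\to0$. By (13), at least half of the training values eventually have $|x|\le b$. Hence $q\ge p/(2e)$. We claim that
$$\chi(\partial^k\hat p-\partial^kp)=O_{\mathbb P}(K^{-3/2}\sqrt\omega)\qquad(0\le k\le2). \tag{16}$$

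The random part is bounded by (14). Since $\operatorname{avg}x=0$, the bias is
$$\partial^kq-\partial^kp=\operatorname{avg}\big[\partial^kp_x-\partial^kp-(x/b)\,\partial^{k+1}p\big].$$
For $|x|\le b$, Taylor's formula and Lemma 2.3 bound the norm of the bracket by $C(x/b)^2\sqrt\omega$. These values contribute $O(K^{-2}\sqrt\omega)$.

For $|x|>b$, Lemma 2.3 and (3) give
$$\int\frac{(\partial^kp_x-\partial^kp)^2}{p_x+p}\lesssim(x/b)^2\omega .$$
Since $q\gtrsim\operatorname{avg}[\mathbf 1_{|x|>b}(p_x+p)]$, convexity and (13) yield
$$\chi\big(\operatorname{avg}[\mathbf 1_{|x|>b}(\partial^kp_x-\partial^kp)]\big)^2\lesssim K^{-6}\omega .$$
The linear terms with $|x|>b$ contribute $O(K^{-6}\sqrt\omega)$. This proves (16).

Next we bound $\hat J$ from below. For a unit vector $a\in\mathbb R^r$, put $g=\mathbf 1_W\sum_ka_k\partial^kp/p$. This function is bounded. Moreover $\|g\|_q\lesssim\sqrt\omega$ by (3), since $H(p,q)^2\lesssim\omega/K^2$. Completing the square and using (16), we obtain
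$$a^T\hat Ja\ge\int\Big(2g\sum_ka_k\partial^k\hat p-g^2\hat p\Big)=\int_W\frac{(\sum_ka_k\partial^kp)^2}p+o_{\mathbb P}(\omega),$$
uniformly in $a$. By (7), $b^2=o(\omega)$. Parts 2–4 of Lemma 2.3 therefore give
$$\hat J\succeq c_0\,\omega I \tag{17}$$
with probability tending to one, where $c_0>0$ depends only on $f$.

We have $\|\psi_k\|_p\lesssim\|\psi_k\|_q$ and $|\int\psi_k\hat p|\le\hat J_{kk}^{1/2}$. Since $Z=o_{\mathbb P}(\sqrt\omega)$, formulas (15) and (17) prove the norm bounds in (10).

Finally, $\partial^lp-\partial^l\hat p$ has integral zero, including when $l=0$. Hence (15)–(17) give
$$\int\theta_k\,\partial^lp-\delta_{kl}=\sum_{k'}(\hat J^{-1})_{kk'}\int\psi_{k'}\,(\partial^lp-\partial^l\hat p)=O_{\mathbb P}(K^{-3/2}).$$
So (10) holds with probability tending to one along this deterministic sequence. If $\hat p=p$, the same bounds follow directly from Lemma 2.3, and the last error is zero.

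### A.3 Selection of the scale

Let $K_*$ be the largest candidate with $\omega(K_*h)\ge t(K_*)$. By (7), $K_*\to\infty$. By (4), doubling $K$ divides the ratio $\omega(Kh)/t(K)$ by a factor between $2$ and $8$.

Fix a sufficiently large integer $l_0$. For every candidate $K>2^{l_0}K_*$, formula (15) shows that (8) requires $Z^2\gtrsim t(K)$. By (14), this has probability $O(K^{-3})$. The sum of these probabilities over powers of two tends to zero.

For $K=2^{-l_0}K_*$, we have $c_0\omega(Kh)\ge t(K)$. By (17), this candidate satisfies (8) with probability tending to one.

Thus, with probability tending to one, the selected value is among the candidates $2^lK_*$ with $|l|\le l_0$. Section A.2 applies to each of these finitely many sequences. This completes the proof. ∎

## Appendix B: A second moment bound for Gram matrices

**Lemma B.1.** *Let the pairs $(w_{ji},w'_{ji})$, $j\in B$, $i\in[n]$, be independent and centered. Suppose that $\operatorname{Var}w_{ji}\le v_j$, $\operatorname{Var}w'_{ji}\le v'_j$ and $\mathbb E|w'_{ji}|\le l_j$. Put*
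$$a=\min\Big\{\max_j\sqrt{v_jv_j'},\ \Big(\sum_jv_jl_j^2\Big)^{1/2}\Big\},\qquad \Omega=\sum_jv_jv_j'.$$
*Then*
$$\mathbb E\big\|(\langle w_i,w'_k\rangle)_{i,k}\big\|_\square\le4n^2a+16\,n^{3/2}\sqrt\Omega .$$

*Proof.* We use a standard decoupling argument [5]. Choose $I\subseteq[n]$ uniformly at random. A sum over $i\ne k$ is four times the expected sum over $i\in I$, $k\notin I$. It therefore suffices to show, for fixed $I$, that
$$\mathbb E\max_{\sigma'}\sum_{i\in I}\Big|\Big\langle w_i,\sum_{k\notin I}\sigma_k'w'_k\Big\rangle\Big|\le n^2a+4n^{3/2}\sqrt\Omega. \tag{18}$$
The two families in (18) are independent.

For independent random vectors $X_i$, independent fair signs $\epsilon_i$ and a bounded set $\mathcal T$, symmetrization and the contraction principle [13, 21] give
$$\mathbb E\sup_{t\in\mathcal T}\sum_i|\langle X_i,t\rangle|\le\sup_{t\in\mathcal T}\sum_i\mathbb E|\langle X_i,t\rangle|+2\,\mathbb E\sup_{t\in\mathcal T}\Big\langle\sum_i\epsilon_iX_i,t\Big\rangle. \tag{19}$$
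Put $D=\operatorname{diag}(v_j)$. Applying (19) conditionally on the $w'_k$ with $k\notin I$ bounds the left side of (18) by
$$n\,\mathbb E\max_{\sigma'}\Big\|D^{1/2}\sum_{k\notin I}\sigma'_kw'_k\Big\|+2\sum_{k\notin I}\mathbb E\Big|\Big\langle\sum_{i\in I}\epsilon_iw_i,w'_k\Big\rangle\Big| .$$
The second term is at most $2n\sqrt{n\Omega}$. The maximum in the first term equals
$$\sup_{\|t\|\le1}\sum_{k\notin I}|\langle D^{1/2}w'_k,t\rangle|.$$
For $\|t\|\le1$ we have $\mathbb E|\langle D^{1/2}w'_k,t\rangle|\le a$. The first expression in the definition of $a$ comes from the variance, and the second from the triangle inequality over $j$. Another application of (19) bounds the expected maximum by $na+2\sqrt{n\Omega}$. This proves (18). ∎
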